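# A short proof of asymptotic normality for aggregated estimators in sparse multivariate regression and conditional Gaussian graphical models under unbalanced splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Nezakati and Pircalabelu (2024) combine debiased estimators of a coefficient matrix and of a precision matrix over a growing number of machines of unequal sizes. Their two main theorems establish asymptotic normality for three aggregation rules and both matrices. This paper derives all six statements from one pooling inequality. The required bounds for the Lasso, the nodewise Lasso and the graphical Lasso are proved directly from the optimality conditions, and they hold on all machines simultaneously. The original rates for the sparsity and for the number of machines are retained, while several of the original assumptions turn out to be unnecessary.

**Keywords:** Multivariate regression; Conditional Gaussian graphical models; Debiased estimation; Unbalanced distributed data; Gaussian concentration

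## 1 Introduction

A multivariate Gaussian regression has two matrix parameters. The coefficient matrix describes how covariates act on the responses, and the precision matrix of the noise describes the conditional dependence graph of the responses. Two-stage sparse estimators of these matrices were studied by Cai et al. (2013) and Yin and Li (2013). For inference, the bias due to penalization has to be removed. This was done for the Lasso by Zhang and Zhang (2014) and van de Geer et al. (2014), and for the graphical Lasso by Janková and van de Geer (2015).

When the data are stored on several machines, debiased estimators can be averaged. Lee et al. (2017) and Battey et al. (2018) analyzed this procedure for regression with equal sub-sample sizes. Arroyo and Hou (2016) obtained error rates for the averaged debiased graphical Lasso, with equal sizes and fewer machines than variables. Recently, Guerre and Wang (2026) studied the effect of estimated weights for approximately balanced groups, under moment assumptions on the local estimators.

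Unbalanced splitting was considered by Nezakati and Pircalabelu (2023) for zero-mean graphical models, and by Nezakati and Pircalabelu (2024), hereafter NP, for models with covariates. The main results of NP are their Theorems 4 and 5, in the numbering of the discussion paper version. Their proof, the only one known to us, rests on three preliminary theorems, eight lemmas and separate Lindeberg arguments. It also imports the nodewise Lasso theory of van de Geer et al. (2014) and the support recovery theorem of Yin and Li (2013).

In this paper, both theorems are proved without these results. The argument rests on three observations.

1. The three studentized averages have a common form, so one application of Markov's inequality handles every aggregation rule and both matrices.
2. For the coefficient matrix, the normalized leading terms are exactly independent standard normal variables. No central limit theorem is needed.
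3. The noise conditions for the penalized estimators only have to be checked with probability $1/2$. Gaussian concentration then places the noise on every machine near a point where they hold, and the optimality conditions tolerate the difference.

The idea of passing from probability $1/2$ to any confidence level without changing the penalty is taken from Bellec and Tsybakov (2016); see also Bellec et al. (2018). Here it is carried over to the graphical Lasso. The Lasso calculation is a variant of that in Bickel et al. (2009), and the debiasing identities come from the papers on debiasing cited above. The graphical Lasso argument condenses the primal-dual witness and fixed point method of Ravikumar et al. (2011), and uses the curvature of the log-determinant as in Rothman et al. (2008). Normalizing each machine by its conditional standard deviation, and comparing the summed remainders with $\sqrt n$, both appear in Battey et al. (2018).

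Section 2 fixes notation. Sections 3 and 4 give the local expansions for the two matrices, and Section 5 contains the pooling inequality and the main theorems. A short discussion follows in Section 6. The theorems are proved in Appendix A and three supporting lemmas in Appendix B.

## 2 Notation and preliminaries

Machine $k=1,\dots,K$ observes
$$Y_k=X_k\Gamma+\xi_k ,$$
where $X_k$ is $n_k\times q$ and $\Gamma$ is $q\times p$. The rows of $\xi_k$ are i.i.d. $\mathcal N_p(0,\Sigma)$ and independent of $X_k$. Different machines are independent. The eigenvalues of $\Theta=\Sigma^{-1}$ are bounded away from zero and infinity. Write $C_k=X_k^\top X_k/n_k$, $n=\sum_kn_k$ and $n_\dagger=\min_kn_k$.

All limits are taken as $n_\dagger\to\infty$, and $K,p,q$ and the parameters may vary along the sequence. Let $s_2$ be the number of non-zero entries of $\Gamma$, and let $d_1$ bound the number of non-zero off-diagonal entries in a row of $\Theta$. To avoid degenerate rates, $p,q\ge2$ and all sparsity indices are at least one.

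The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_{1,\mathrm{off}}$ omits the diagonal. We write $\|\cdot\|_F$, $\|\cdot\|_{\mathrm{op}}$ and $|||\cdot|||_\infty$ for the Frobenius norm, the spectral norm and the largest absolute row sum, and $\langle A,B\rangle=\operatorname{trace}(A^\top B)$. The symbols $\lesssim$, $\asymp$, $O$ and $o$ denote deterministic bounds that are uniform in $k$. A penalty of a given order is *large enough* if its ratio to that order exceeds a constant depending only on the constants in the assumptions.

Each machine computes
$$\hat\Gamma_k\in\arg\min_G\Big\{\frac{\|Y_k-X_kG\|_F^2}{2n_k}+\rho_k\|G\|_1\Big\},\qquad \rho_k\asymp\sqrt{\log(pq)/n_k},$$
and $\hat\Sigma_k=(Y_k-X_k\hat\Gamma_k)^\top(Y_k-X_k\hat\Gamma_k)/n_k$. As in NP, we work on the events
$$\mathcal F_k=\{\|X_k^\top\xi_k\|_\infty/n_k\le\rho_k/2\},\qquad \mathcal F=\bigcap_k\mathcal F_k .$$

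For an event $\mathcal E$, the phrase "$V=o_p(1)$ on $\mathcal E$" means $V\mathbb 1_{\mathcal E}\xrightarrow{p}0$. The phrase "$W\xrightarrow{d}\mathcal N(0,1)$ on $\mathcal E$" means $W=Z+V$ for such a $V$ and some $Z\xrightarrow{d}\mathcal N(0,1)$. These are the ordinary notions when $\mathbb P(\mathcal E)\to1$. We will also remove the restriction to $\mathcal F$ when
$$\ell:=\log(Kn_\dagger)=o(\sqrt{n_\dagger}). \tag{1}$$

Both estimation problems are reduced to the following property.

**Definition 1.** Estimators $\hat\Delta_k$ of a scalar $\Delta$, with variance estimators $\hat\sigma_k^2$, have an *expansion of order $h$ on $\mathcal E$* if
$$\sqrt{n_k}(\hat\Delta_k-\Delta)=\sigma_kZ_k+R_k,\qquad \sigma_k>0,$$
and the following hold for some deterministic $\sigma\asymp1$.

(i) $\mathbb EZ_k^2=1$, and $\sum_ka_kZ_k\xrightarrow{d}\mathcal N(0,1)$ for every sequence of deterministic unit vectors $a\in\mathbb R^K$.

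(ii) On $\mathcal E$, outside an event of probability $o(1)$, for all $k$,
$$|R_k|\lesssim h/\sqrt{n_k},\qquad |\sigma_k^2-\sigma^2|+|\hat\sigma_k^2-\sigma^2|\lesssim\sqrt{h/n_k}.$$

Besides Lyapunov's central limit theorem and Brouwer's fixed point theorem, we use three standard facts about Gaussian matrices. In them, $c$ and $c'$ are universal positive constants.

**(G1)** (Borell, 1975.) Let $\xi$ have i.i.d. $\mathcal N(0,V)$ rows, and let $\mathcal A$ be closed with $\mathbb P(\xi\in\mathcal A)\ge1/2$. For $x>0$, with probability at least $1-e^{-x}$, one can write $\xi=\xi'+\xi''$ with $\xi'\in\mathcal A$ and $\|\xi''\|_F^2\le2x\|V\|_{\mathrm{op}}$.

**(G2)** (Bernstein's inequality; Vershynin, 2018, Sections 2.7–2.8.) Let $(U_i,V_i)$, $i\le m$, be i.i.d. centered Gaussian pairs with variances at most $\Lambda$. For $0<x\le m$, with probability at least $1-2e^{-x}$,
$$\Big|m^{-1}\sum_iU_iV_i-\mathbb EU_1V_1\Big|\le c\Lambda\sqrt{x/m}.$$

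**(G3)** (Raskutti et al., 2010, Theorem 1.) Let $X$ have $m$ i.i.d. $\mathcal N_q(0,Q)$ rows. With probability at least $1-c'e^{-cm}$, for all $v$,
$$\frac{\|Xv\|_2}{\sqrt m}\ge\frac14\|Q^{1/2}v\|_2-9\sqrt{\frac{\max_iQ_{ii}\,\log q}{m}}\,\|v\|_1 .$$

Finally, a matrix $X$ with $m$ rows satisfies the restricted eigenvalue condition $\mathrm{RE}(J)$ if, for a constant $\mu>0$,
$$\|Xv\|_2\ge\mu\sqrt m\,\|v\|_2\quad\text{whenever}\quad\|v_{J^c}\|_1\le4\|v_J\|_1 .$$

## 3 Expansion for the coefficient matrix on the $k$-th sub-sample

Fix an entry $\Delta=\Gamma_{jb}$. Let $X_{j,k}$ be column $j$ of $X_k$, and let $X_{-j,k}$ consist of the other columns. The nodewise Lasso is
$$\hat\eta_k\in\arg\min_\eta\Big\{\frac{\|X_{j,k}-X_{-j,k}\eta\|_2^2}{2n_k}+\tilde\rho_k\|\eta\|_1\Big\}.$$
Put $z_k=X_{j,k}-X_{-j,k}\hat\eta_k$ and $\hat\tau_k^2=\|z_k\|_2^2/n_k+\tilde\rho_k\|\hat\eta_k\|_1$. Let $\omega_k\in\mathbb R^q$ have $j$-th coordinate $1/\hat\tau_k^2$ and remaining coordinates $-\hat\eta_k/\hat\tau_k^2$. This is row $j$ of the matrix $\mathbf M_k$ of NP. The debiased estimator and its variance estimator are
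$$\hat\Delta_k=[\hat\Gamma_k]_{jb}+\omega_k^\top X_k^\top(Y_k-X_k\hat\Gamma_k)e_b/n_k,\qquad \hat\sigma_k^2=[\hat\Sigma_k]_{bb}\,\omega_k^\top C_k\omega_k, \tag{2}$$
where $e_b$ is a coordinate vector. The assumptions for this section are as follows.

**(A1)** The rows of $X_k$ are i.i.d. $\mathcal N_q(0,Q)$, and the eigenvalues of $Q$ are bounded away from zero and infinity.

**(A2)** Each row of $Q^{-1}$ has at most $d_2=o(\sqrt{n_\dagger}/\log q)$ non-zero off-diagonal entries, and $s_2=o\big(n_\dagger^{\pi_1}/(\log(pq)\log q)\big)$ with $0<\pi_1\le1/2$.

**(A3)** The penalty $\tilde\rho_k\asymp\sqrt{\log(q)/n_k}$ is large enough.

**Theorem 1.** *Under (A1)–(A3) and (1), the estimators (2) have an expansion on $\mathcal F$ of order*
$$h_\Gamma=s_2\sqrt{\log(pq)\log q}+d_2\log q+\ell,$$
*with $\sigma^2=\Sigma_{bb}[Q^{-1}]_{jj}$ and $\sigma_kZ_k=\omega_k^\top X_k^\top\xi_ke_b/\sqrt{n_k}$. If $\rho_k$ is large enough, the expansion holds on the whole sample space.*

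See Appendix A.1 for the proof.

## 4 Expansion for the precision matrix on the $k$-th sub-sample

Fix an entry $\Delta=\Theta_{ab}$. The graphical Lasso based on the residuals is
$$\hat\Theta_k=\arg\min_{T\succ0}\big\{\langle\hat\Sigma_k,T\rangle-\log\det T+\lambda_k\|T\|_{1,\mathrm{off}}\big\}. \tag{3}$$
The debiased estimator and its variance estimator are
$$\hat\Delta_k=[2\hat\Theta_k-\hat\Theta_k\hat\Sigma_k\hat\Theta_k]_{ab},\qquad \hat\sigma_k^2=[\hat\Theta_k]_{aa}[\hat\Theta_k]_{bb}+[\hat\Theta_k]_{ab}^2. \tag{4}$$
Let $H=\Sigma\otimes\Sigma$, and let $\mathbb S$ be the support of $\Theta$, including the diagonal. Following NP, we treat the designs as given in this section.

**(B1)** Each $X_k$ satisfies $\mathrm{RE}(J)$ for the support $J$ of every column of $\Gamma$, and the diagonal entries of $C_k$ are bounded.

**(B2)** For a constant $\alpha\in(0,1]$, $\max_{e\notin\mathbb S}\|H_{e\mathbb S}H_{\mathbb{SS}}^{-1}\|_1\le1-\alpha$. The quantities $\kappa_\Sigma=|||\Sigma|||_\infty$ and $\kappa_H=|||H_{\mathbb{SS}}^{-1}|||_\infty$ are bounded.

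**(B3)** $d_1^{3/2}=o(\sqrt{n_\dagger}/\log p)$, and $s_2=o(n_\dagger^{\pi_3}/\log(pq))$ with $0<\pi_3\le1/6$.

**(B4)** The penalty $\lambda_k\asymp\sqrt{\log(p)/n_k}$ is large enough.

**Theorem 2.** *Under (B1)–(B4) and (1), the estimators (4) have an expansion on $\mathcal F$ of order*
$$h_\Theta=d_1^{3/2}\log p+d_1s_2\log(pq)+d_1\ell,$$
*with $\sigma_k^2=\sigma^2=\Theta_{aa}\Theta_{bb}+\Theta_{ab}^2$ and $\sigma Z_k=\sqrt{n_k}\,[\Theta-\Theta\xi_k^\top\xi_k\Theta/n_k]_{ab}$. If $\rho_k$ is large enough, the expansion holds on the whole sample space.*

See Appendix A.2 for the proof.

## 5 The aggregated estimators across the sub-samples

The optimally weighted, weighted and simple averages of NP are
$$\tilde\Delta_{\mathrm{ow}}=\frac{\sum_kn_k\hat\Delta_k/\hat\sigma_k^2}{\sum_kn_k/\hat\sigma_k^2},\qquad \tilde\Delta_{\mathrm w}=\sum_k\frac{n_k}n\hat\Delta_k,\qquad \tilde\Delta_{\mathrm s}=\frac1K\sum_k\hat\Delta_k .$$
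Their studentized errors are
$$T_{\mathrm{ow}}=\sqrt{\sum_k\frac{n_k}{\hat\sigma_k^2}}\,(\tilde\Delta_{\mathrm{ow}}-\Delta),\qquad T_{\mathrm w}=\frac{\sqrt{nK}\,(\tilde\Delta_{\mathrm w}-\Delta)}{\sqrt{\sum_k\hat\sigma_k^2}},\qquad T_{\mathrm s}=\frac{K^{3/2}(\tilde\Delta_{\mathrm s}-\Delta)}{\sqrt{(\sum_k\hat\sigma_k^2)(\sum_k1/n_k)}} .$$
Each is a linear combination of the local errors $\sigma_kZ_k+R_k$. It therefore splits as $T=W+R$, where $W$ collects the terms $\sigma_kZ_k$ and $R$ collects the terms $R_k$. This is the decomposition used by NP, up to an immaterial sign in their equation (20). We call $T$ *asymptotically normal on $\mathcal E$* if $W\xrightarrow{d}\mathcal N(0,1)$ and $R=o_p(1)$ on $\mathcal E$.

**Theorem 3.** *Suppose that the local estimators have an expansion of order $h$ on $\mathcal E$, where $1\le h=o(n_\dagger)$. If $Kh=o(\sqrt n)$, then $T_{\mathrm{ow}}$ and $T_{\mathrm w}$ are asymptotically normal on $\mathcal E$. If $\sqrt K\,h=o(\sqrt{n_\dagger})$, then so is $T_{\mathrm s}$.*

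See Appendix A.3 for the proof. Substituting $h_\Gamma$ and $h_\Theta$ yields the two main theorems of NP, whose numbers we keep.

**Theorem 4.** *Assume (A1)–(A3), consider the estimators (2) of any entry of $\Gamma$, and put $L=\sqrt{\log(pq)\log q}$. The following statistics are asymptotically normal on $\mathcal F$:*

*a) $T_{\mathrm{ow}}$, if $K=O\big(n^{\pi_4}/(L\max\{s_2,\sqrt{d_2}\})\big)$ with $0<\pi_4<1/4$;*

*b) $T_{\mathrm w}$, if $K=O\big(n^{\pi_5}/(L\max\{s_2,d_2\})\big)$ with $0<\pi_5<1/2$;*

*c) $T_{\mathrm s}$, if $\sqrt K=O\big(n_\dagger^{\pi_6}/(L\max\{s_2,d_2\})\big)$ with $0<\pi_6<1/2$.*

*If, in addition, (1) holds and $\rho_k$ is large enough, the restriction to $\mathcal F$ can be removed.*

**Theorem 5.** *Assume (B1)–(B4), and consider the estimators (4) of any entry of $\Theta$. The following statistics are asymptotically normal on $\mathcal F$:*

*a) $T_{\mathrm{ow}}$, if $K=O\big(n^{\pi_7}/(d_1\log p)\big)$ with $0<\pi_7\le1/3$;*

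*b) $T_{\mathrm w}$, under the same condition;*

*c) $T_{\mathrm s}$, if $K=O(n_\dagger^{1/3}/n^{1/4})$ and $d_1^{3/2}=o(n_\dagger^{1/3}/\log p)$.*

*If, in addition, (1) holds and $\rho_k$ is large enough, the restriction to $\mathcal F$ can be removed.*

Both theorems are proved in Appendix A.4.

**Remark 1.** The two theorems of NP inherit some hypotheses from the results used in their proofs, and we have written these out.

- The bounded spectrum of $\Sigma$ in Theorem 4 comes from their Lemma 5, and the order of $\tilde\rho_k$ from their Theorem 1.
- In Theorem 5, the order of $\rho_k$, the events $\mathcal F_k$ and the bounds on $1/\alpha,\kappa_\Sigma,\kappa_H$ come from their Lemma 1.
- Assumption (B1) consists of their condition (46), with the cone constant 4 of their (53), and a consequence of their (C3).
- Large enough constants in $\tilde\rho_k$ and $\lambda_k$ are required by the results of van de Geer et al. (2014) and Yin and Li (2013) that they invoke.

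**Remark 2.** We do not use the convergence of the proportions $n_k/n$, the restriction on $\log p/\log q$ in Theorem 4a) of NP, or their design conditions (C1) and (C2). The proof also shows that Theorem 4a) holds under the weaker growth condition of part b).

## 6 Discussion

The aggregation step depends on the statistical model only through one number, the order $h$ of the local expansion. Imbalance between the machines affects only a deterministic unit vector of weights. This is why the six limit statements need no separate arguments.

The penalties $\tilde\rho_k$ and $\lambda_k$ involve only $\log q$ and $\log p$. A direct union bound over the usual noise events would therefore restrict $K$ to a power of $q$ or of $p$, and Theorems 4 and 5 contain no such restriction. The splitting in (G1) avoids it at the cost of the terms containing $\ell$ in $h_\Gamma$ and $h_\Theta$. If $\log K$ is of order $\sqrt{n_\dagger}$ or larger, Lemma 3 shows that $\mathbb P(\mathcal F)\to0$. In that range, statements on $\mathcal F$, here and in NP, give no unconditional guarantee.

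## A Proofs of the theorems

In Appendices A.1, A.2 and B, we usually drop the machine index and write
$$m=n_k,\qquad \delta=\sqrt{\ell/m},\qquad \|x\|_m=\|x\|_2/\sqrt m .$$
On each machine we discard a bounded number of events of probability $O(e^{-\ell})$. Their union over all machines has probability $O(Ke^{-\ell})=O(1/n_\dagger)$, as Definition 1(ii) permits. Each of (A2) and (B3) implies
$$\log(pq)\le s_2\log(pq)=o(\sqrt{n_\dagger}). \tag{5}$$

### A.1 Proof of Theorem 1

Let $\varepsilon$ and $u$ be the $b$-th columns of $\xi$ and $\hat\Gamma-\Gamma$. Substituting the model into (2) gives
$$\sqrt m(\hat\Delta_k-\Delta)=\frac{\omega^\top X^\top\varepsilon}{\sqrt m}+\sqrt m\,(e_j-C\omega)^\top u=\sigma_kZ_k+R_k,$$
where we take $\sigma_k^2=\Sigma_{bb}\,\omega^\top C\omega$.

The optimality condition for $\hat\eta$ says that $X_{-j}^\top z/m$ is $\tilde\rho$ times a subgradient of $\|\cdot\|_1$ at $\hat\eta$. Hence $\|X_{-j}^\top z\|_\infty/m\le\tilde\rho$ and $X_j^\top z/m=\hat\tau^2$. Moreover, $z=0$ would force $\hat\eta=0$ and $X_j=0$, which has probability zero. Since $X\omega=z/\hat\tau^2$,
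$$\|e_j-C\omega\|_\infty\le\tilde\rho/\hat\tau^2,\qquad \omega^\top C\omega=\|z\|_m^2/\hat\tau^4>0. \tag{6}$$

The vector $\omega$ depends only on $X$, so $Z_k$ is standard normal given $X$, and hence unconditionally. The $Z_k$ are independent. Thus $\sum_ka_kZ_k$ is exactly standard normal for every deterministic unit vector $a$, which proves (i).

For (ii), apply (G2) with $x=\ell+\log q$ to see that all columns of $X$ satisfy $\|X_i\|_m\lesssim1$. By (G3), $X$ satisfies $\mathrm{RE}(J)$ for all $|J|\le\max\{s_2,d_2\}$. Indeed, $\|v\|_1\le5\sqrt{|J|}\,\|v\|_2$ on the cone, and $|J|\log q=o(m)$. The matrix $X_{-j}$ inherits both properties.

Put $\tau^2=1/[Q^{-1}]_{jj}\asymp1$ and $\eta=-\tau^2[Q^{-1}]_{-j,j}$. Then $X_j=X_{-j}\eta+w$, where $w\sim\mathcal N(0,\tau^2I_m)$ is independent of $X_{-j}$. The vector $\eta$ has at most $d_2$ non-zero entries and bounded Euclidean norm, so $\|\eta\|_1\lesssim\sqrt{d_2}$.

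Let $t^2=d_2\tilde\rho^2+\delta^2=o(1)$. Lemma 1, applied conditionally on $X_{-j}$, and (G2) give
$$\|z\|_m^2=\|w\|_m^2+O(t^2)=\tau^2+O(t),\qquad \tilde\rho\|\hat\eta\|_1\le\tilde\rho\|\eta\|_1+O(t^2)\lesssim t .$$
Therefore $\hat\tau^2=\tau^2+O(t)$, and (6) yields $\omega^\top C\omega=[Q^{-1}]_{jj}+O(t)$.

Now apply Lemma 1 to the $b$-th response, conditionally on $X$. Its case a) applies on $\mathcal F$, and its case b) applies when $\rho$ is large enough. Together with (G2) and (5), it gives
$$\rho\|u\|_1\lesssim s_2\rho^2+\delta^2,\qquad \hat\Sigma_{bb}=\|\varepsilon\|_m^2+O(s_2\rho^2+\delta^2)=\Sigma_{bb}+O(\delta).$$
So $\sigma_k^2$ and $\hat\sigma_k^2$ both equal $\sigma^2+O(t)$, and $t^2\lesssim h_\Gamma/m$. Finally, by (6) and $\tilde\rho\lesssim\rho$,
$$|R_k|\lesssim\sqrt m\,\tilde\rho\|u\|_1\lesssim\sqrt m\,(s_2\rho\tilde\rho+\delta^2)\lesssim h_\Gamma/\sqrt m .\qquad\square$$

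### A.2 Proof of Theorem 2

Let $\theta_a,\theta_b$ be columns of $\Theta$, and let $\varepsilon_i^\top$ be row $i$ of $\xi$. Then $Z_k=m^{-1/2}\sum_i\psi_i$, where
$$\psi_i=\{\Theta_{ab}-(\theta_a^\top\varepsilon_i)(\theta_b^\top\varepsilon_i)\}/\sigma .$$
Since $\Theta\varepsilon_i\sim\mathcal N(0,\Theta)$, these variables have mean zero, variance one and bounded fourth moment. They are independent across rows and machines. The fourth moments of the $n$ summands of $\sum_ka_kZ_k$ add up to $O(\sum_ka_k^4/n_k)=O(1/n_\dagger)$. Lyapunov's theorem proves (i).

For (ii), put $t^2=s_2\rho^2+\delta^2$ and $\nu^2=d_1\lambda^2+\delta^2$. By (B3), (1) and (5),
$$d_1\lambda=o(1),\qquad t^2+\nu^2=o(\lambda). \tag{7}$$
Lemma 1, in case a) on $\mathcal F$ and in case b) when $\rho$ is large enough, gives
$$\|\hat\Sigma-\xi^\top\xi/m\|_\infty\lesssim t^2. \tag{8}$$

We first split $\hat\Sigma-\Sigma$ into a part with small entries and a part with small Frobenius norm. By (B4) and (G2) with $x=\log(4p^2)$, the inequality $\|\xi^\top\xi/m-\Sigma\|_\infty\le\alpha\lambda/16$ has probability at least $1/2$. By (G1), we can write $\xi=\xi'+\xi''$, where $\xi'$ satisfies this inequality and $\|\xi''\|_F\lesssim\sqrt m\,\delta$.

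Put $B=\xi'^\top\xi''/m$. For any $p\times p$ matrix $V$, we have $\|\xi'V\|_F^2/m\lesssim\|V\|_F^2+\lambda\|V\|_1^2$. Hence, for a constant $c_0$,
$$\langle B,V\rangle=\langle\xi'',\xi'V\rangle/m\le c_0\delta\big(\|V\|_F+\sqrt\lambda\,\|V\|_1\big).$$
Choose $V$ to keep the entries of $B$ that exceed $2c_0\delta\sqrt\lambda$ in absolute value, and to vanish elsewhere. Then $\|V\|_F^2\le c_0\delta\|V\|_F+\|V\|_F^2/2$, so $\|V\|_F\lesssim\delta$. Set $E=V+V^\top$ and $A=\hat\Sigma-\Sigma-E$. Expanding $\xi^\top\xi$ and using (7) and (8),
$$\|E\|_F\lesssim\delta,\qquad \|A\|_\infty\le\alpha\lambda/16+O(t^2+\delta\sqrt\lambda+\delta^2)\le\alpha\lambda/8 . \tag{9}$$

By Lemma 2, the columns $v_a,v_b$ of $\hat\Theta-\Theta$ have Euclidean norm $O(\nu)$ and $\ell_1$ norm $O(\nu^2/\lambda)$. In particular, $|\hat\sigma_k^2-\sigma^2|\lesssim\nu\lesssim\sqrt{h_\Theta/m}$.

With $G=\hat\Sigma-\Sigma$, expanding (4) gives the identity
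$$\hat\Delta_k-\Delta=-(\theta_a+v_a)^\top G(\theta_b+v_b)-v_a^\top\Sigma v_b .$$
By (9), $|x^\top Gy|\lesssim\lambda\|x\|_1\|y\|_1+\delta\|x\|_2\|y\|_2$. The columns of $\Theta$ have Euclidean norm $O(1)$ and $\ell_1$ norm $O(\sqrt{d_1})$. The terms containing $v_a$ or $v_b$ are therefore $O(\sqrt{d_1}\,\nu^2+\nu^4/\lambda)$, which is $O(\sqrt{d_1}\,\nu^2)$ by (7). By (8), the remaining term is $-\theta_a^\top G\theta_b=\sigma Z_k/\sqrt m+O(d_1t^2)$. Thus
$$|R_k|\lesssim\sqrt m\,(\sqrt{d_1}\,\nu^2+d_1t^2)\lesssim h_\Theta/\sqrt m .\qquad\square$$

### A.3 Proof of Theorem 3

Put $v_k=\hat\sigma_k^2/\sigma^2$ and $\bar v=K^{-1}\sum_kv_k$. Each statistic has the form
$$T=B\sum_ka_kb_k\,\frac{\sigma_kZ_k+R_k}{\sigma},$$
where $a$ is a deterministic unit vector and the factors are as follows.

| Statistic | $a_k$ | $b_k$ | $B$ |
|---|---|---|---|
| $T_{\mathrm{ow}}$ | $\sqrt{n_k/n}$ | $1/v_k$ | $(\sum_la_l^2/v_l)^{-1/2}$ |
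| $T_{\mathrm w}$ | $\sqrt{n_k/n}$ | $1$ | $\bar v^{-1/2}$ |
| $T_{\mathrm s}$ | $(n_k\sum_l1/n_l)^{-1/2}$ | $1$ | $\bar v^{-1/2}$ |

Let $Z=\sum_ka_kZ_k$, so that $Z\xrightarrow{d}\mathcal N(0,1)$. On the event in Definition 1(ii), we have $B=1+o(1)$, $b_k\lesssim1$ and $b_k\sigma_k/\sigma=1+O(\sqrt{h/n_k})$. Since $\sqrt h\le h$,
$$|R|+|W/B-Z|\lesssim h\sum_k\frac{a_k}{\sqrt{n_k}}\,(1+|Z_k|).$$
The right side has expectation at most $2h\sum_ka_k/\sqrt{n_k}$. This equals $2hK/\sqrt n$ in the first two cases, and $2h(\sum_k1/n_k)^{1/2}\le2h\sqrt{K/n_\dagger}$ in the third. It tends to zero by assumption. Markov's inequality shows that $R$ and $W/B-Z$ are $o_p(1)$ on $\mathcal E$, and hence so is $W-Z$. $\square$

### A.4 Proof of Theorems 4 and 5

We may assume (1). Indeed, let $c$ be the constant of Lemma 3. Along indices with $K>n_\dagger(pq)^c$, we have $\mathbb P(\mathcal F)\le e^{-n_\dagger}$, so every random variable is $o_p(1)$ on $\mathcal F$ and the assertions on $\mathcal F$ hold trivially. Along the other indices, $\ell\le2\log n_\dagger+c\log(pq)$, and (5) gives (1).

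Theorems 1 and 2 now apply. The sparsity assumptions give $h_\Gamma=o(\sqrt{n_\dagger})$ in Theorem 4, and $d_1=o(n_\dagger^{1/3})$ and $h_\Theta=o(n_\dagger^{5/6})$ in Theorem 5. It remains to check the conditions on $K$ in Theorem 3. We always have $\ell\le2\log n$, and in both parts c) we have $\ell\lesssim\log n_\dagger$.

For Theorem 4, note that $h_\Gamma\le2L\max\{s_2,d_2\}+\ell$. Since $\sqrt{d_2}\lesssim n^{1/4}$, the condition in a) implies the condition in b) with $\pi_5=\pi_4+1/4$. The conditions in b) and c) give, respectively,
$$Kh_\Gamma\lesssim n^{\pi_5}\log n=o(\sqrt n),\qquad \sqrt K\,h_\Gamma\lesssim n_\dagger^{\pi_6}\log n_\dagger=o(\sqrt{n_\dagger}).$$

For Theorem 5a) and b), we have $Kd_1\log p\lesssim n^{1/3}$, so
$$Kh_\Theta\lesssim n^{1/3}\big(\sqrt{d_1}+s_2\log(pq)+\log n\big)=o(\sqrt n).$$
In part c), $K\lesssim n_\dagger^{1/12}$ and $d_1\lesssim n_\dagger^{2/9}$. Hence $h_\Theta\lesssim n_\dagger^{1/3}+n_\dagger^{2/9+1/6}\lesssim n_\dagger^{7/18}$, and $\sqrt K\,h_\Theta\lesssim n_\dagger^{31/72}=o(\sqrt{n_\dagger})$. $\square$

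## B Supporting lemmas and their proofs

**Lemma 1.** *Let $Y=XB+\xi$, where $X$ is a fixed matrix with $m$ rows and at most $q$ columns, and $B$ has $r$ columns. Suppose that the support $J$ of each column of $B$ has at most $s$ elements and that $X$ satisfies $\mathrm{RE}(J)$. Let $\hat B$ minimize $\|Y-XG\|_F^2/(2m)+\rho\|G\|_1$ over $G$, and put $\hat\xi=Y-X\hat B$. Then the bounds*
$$\rho\max_b\|(\hat B-B)e_b\|_1\lesssim s\rho^2+\delta^2,\qquad \|\hat\xi^\top\hat\xi-\xi^\top\xi\|_\infty/m\lesssim s\rho^2+\delta^2$$
*hold*

*a) whenever $\|X^\top\xi\|_\infty/m\le\rho/2$;*

*b) with probability at least $1-e^{-\ell}$, if $\max_i\|X_i\|_m\lesssim1$, the rows of $\xi$ are i.i.d. $\mathcal N(0,V)$ with $\|V\|_{\mathrm{op}}\lesssim1$, and $\rho$ is at least a large enough multiple of $\sqrt{\log(qr)/m}$.*

*Proof.* In case b), the entries of $X^\top\xi/m$ are centered Gaussian with variance $O(1/m)$. By a union bound, the inequality in a) has probability at least $1/2$. By (G1), with probability at least $1-e^{-\ell}$, we have $\xi=\xi'+\xi''$, where $\xi'$ satisfies that inequality and $\|\xi''\|_F\le c_1\sqrt m\,\delta$ for a constant $c_1$. In case a), take $\xi''=0$. In both cases, every column $\varepsilon$ of $\xi$ satisfies
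$$|\varepsilon^\top Xv|/m\le\tfrac12\rho\|v\|_1+c_1\delta\|Xv\|_m\quad\text{for all }v. \tag{10}$$

The minimization separates over columns. Let $u$ be a column of $\hat B-B$, with corresponding noise $\varepsilon$ and support $J$. Considering separately whether or not $u$ lies in the cone of $\mathrm{RE}(J)$ gives
$$\|u_J\|_1\le\tfrac15\|u\|_1+\sqrt s\,\|Xu\|_m/\mu .$$
Multiplying the optimality condition by $u$, and then using (10), we obtain
$$\|Xu\|_m^2\le\frac{\varepsilon^\top Xu}m-\rho\big(\|u\|_1-2\|u_J\|_1\big)\le-\frac\rho{10}\|u\|_1+\Big(c_1\delta+\frac{2\rho\sqrt s}\mu\Big)\|Xu\|_m .$$
Hence $\|Xu\|_m^2+\rho\|u\|_1\lesssim s\rho^2+\delta^2$. For the second bound, substitute $\hat\xi=\xi-X(\hat B-B)$. The cross terms are controlled by (10), and the quadratic term by the Cauchy–Schwarz inequality. $\square$

**Lemma 2.** *Assume (B2) and $d_1\lambda+\delta=o(1)$. Let $\hat\Sigma=\Sigma+A+E$, where $A$ and $E$ are symmetric, $\|A\|_\infty\le\alpha\lambda/8$ and $\|E\|_F\lesssim\delta$. If $\hat\Theta$ solves (3), then every column $v$ of $\hat\Theta-\Theta$ satisfies*
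$$\|v\|_2^2+\lambda\|v\|_1\lesssim d_1\lambda^2+\delta^2 .$$

*Proof.* We first solve the problem without $E$. Let $\mathcal B$ be the compact convex set of symmetric matrices $D$ supported on $\mathbb S$ with $\|D\|_\infty\le2\kappa_H\lambda$. For $D\in\mathcal B$, we have $\|D\|_{\mathrm{op}}\lesssim d_1\lambda=o(1)$, so the eigenvalues of $\Theta+D$ are of order one. Define
$$N(D)=(\Theta+D)^{-1}-\Sigma+\Sigma D\Sigma=(D\Sigma)^\top(\Theta+D)^{-1}(D\Sigma).$$
The columns of $D\Sigma$ have Euclidean norm at most $\kappa_\Sigma\sqrt{d_1+1}\,\|D\|_\infty$. Hence $\|N(D)\|_\infty\lesssim d_1\lambda^2=o(\lambda)$, and eventually
$$\|A-N(D)\|_\infty\le\alpha\lambda/4. \tag{11}$$

Let $\Phi(D)$ be the minimizer, over symmetric $U$ supported on $\mathbb S$, of
$$\tfrac12\langle U,\Sigma U\Sigma\rangle+\langle A-N(D),U\rangle+\lambda\|\Theta+U\|_{1,\mathrm{off}} .$$
By strong convexity, $\Phi$ is well defined and continuous. For $U=\Phi(D)$, define $\tilde Z$ by
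$$\Sigma U\Sigma+A-N(D)+\lambda\tilde Z=0. \tag{12}$$
Optimality says that $\tilde Z$ agrees on $\mathbb S$ with a subgradient of $\|\cdot\|_{1,\mathrm{off}}$ at $\Theta+U$. The vectorization of $\Sigma U\Sigma$ is $H\operatorname{vec}(U)$, so (11) gives
$$\|H_{\mathbb{SS}}U_{\mathbb S}\|_\infty\le(1+\alpha/4)\lambda .$$
This has two consequences. First, $\|U\|_\infty\le2\kappa_H\lambda$, so $\Phi$ maps $\mathcal B$ into itself. Second, by (B2), (11) and (12),
$$|\tilde Z_e|\le(1-\alpha)(1+\alpha/4)+\alpha/4\le1-\alpha/2\qquad(e\notin\mathbb S).$$
Thus the whole matrix $\tilde Z$ is a subgradient at $\Theta+U$. Brouwer's theorem provides $D=\Phi(D)$. For $\tilde\Theta=\Theta+D$, equation (12) becomes
$$\tilde\Theta^{-1}=\Sigma+A+\lambda\tilde Z .$$

We now restore $E$. The optimality condition for (3) is $\hat\Theta^{-1}=\Sigma+A+E+\lambda\hat Z$, with $\hat Z$ a subgradient at $\hat\Theta$. Put $F=\hat\Theta-\tilde\Theta$. Subtracting the two equations and taking the inner product with $F$ gives
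$$\|\tilde\Theta^{-1/2}F\hat\Theta^{-1/2}\|_F^2+\lambda\langle\hat Z-\tilde Z,F\rangle=-\langle E,F\rangle .$$
Each product $(\hat Z-\tilde Z)_eF_e$ is non-negative, and it is at least $\alpha|F_e|/2$ for $e\notin\mathbb S$. Also, $\|\tilde\Theta\|_{\mathrm{op}}\lesssim1$ and $\|\hat\Theta\|_{\mathrm{op}}\lesssim1+\|F\|_F$. Therefore
$$\frac{\|F\|_F^2}{1+\|F\|_F}+\lambda\|F_{\mathbb S^c}\|_1\lesssim\delta\|F\|_F .$$
Since $\delta=o(1)$, this forces $\|F\|_F\lesssim\delta$ and $\lambda\|F_{\mathbb S^c}\|_1\lesssim\delta^2$. A column $v$ of $D+F$ then satisfies
$$\|v\|_2\lesssim\sqrt{d_1}\,\lambda+\delta,\qquad \|v\|_1\le\sqrt{d_1+1}\,\|v\|_2+\|F_{\mathbb S^c}\|_1,$$
which proves the claim. $\square$

**Lemma 3.** *Under (A1) or (B1), there is a constant $c$ such that $\mathbb P(\mathcal F)\le\exp\{-K(pq)^{-c}\}$ for all large $n_\dagger$.*

*Proof.* Choose $(i,b)$ with $\Gamma_{ib}\ne0$. With probability at least $1/2$, we have $[C_k]_{ii}\gtrsim1$. This follows from (G2) under (A1), and from the restricted eigenvalue condition applied to $e_i$ under (B1). Given $X_k$, entry $(i,b)$ of $X_k^\top\xi_k/n_k$ is centered Gaussian with variance $[C_k]_{ii}\Sigma_{bb}/n_k$. Since $\rho_k\lesssim\sqrt{\log(pq)/n_k}$, there are constants $c_2$ and $c$ such that
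$$\mathbb P(\mathcal F_k^c)\ge\tfrac12\,\mathbb P\big(|\mathcal N(0,1)|>c_2\sqrt{\log(pq)}\big)\ge(pq)^{-c}.$$
The events $\mathcal F_k$ are independent, and the bound follows. $\square$

## References

Arroyo, J. and E. Hou (2016). Efficient distributed estimation of inverse covariance matrices. arXiv:1605.00758.

Battey, H., J. Fan, H. Liu, J. Lu, and Z. Zhu (2018). Distributed testing and estimation under sparse high dimensional models. *The Annals of Statistics 46*(3), 1352–1382.

Bellec, P. C., G. Lecué, and A. B. Tsybakov (2018). Slope meets Lasso: improved oracle bounds and optimality. *The Annals of Statistics 46*(6B), 3603–3642.

Bellec, P. C. and A. B. Tsybakov (2016). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics 37*(4), 1705–1732.

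Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae 30*, 207–216.

Cai, T. T., H. Li, W. Liu, and J. Xie (2013). Covariate-adjusted precision matrix estimation with an application in genetical genomics. *Biometrika 100*(1), 139–156.

Guerre, E. and Y. Wang (2026). Aggregating many estimators using estimated weights. arXiv:2609.19415.

Janková, J. and S. van de Geer (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics 9*(1), 1205–1229.

Lee, J. D., Q. Liu, Y. Sun, and J. E. Taylor (2017). Communication-efficient sparse regression. *Journal of Machine Learning Research 18*(1), 115–144.

Nezakati, E. and E. Pircalabelu (2023). Unbalanced distributed estimation and inference for the precision matrix in Gaussian graphical models. *Statistics and Computing 33*, 47.

Nezakati, E. and E. Pircalabelu (2024). Estimation and inference in sparse multivariate regression and conditional Gaussian graphical models under an unbalanced distributed setting. *Electronic Journal of Statistics 18*(1), 599–652. Numbering follows LIDAM Discussion Paper ISBA 2023/21.

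Raskutti, G., M. J. Wainwright, and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research 11*, 2241–2259.

Ravikumar, P., M. J. Wainwright, G. Raskutti, and B. Yu (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics 5*, 935–980.

Rothman, A. J., P. J. Bickel, E. Levina, and J. Zhu (2008). Sparse permutation invariant covariance estimation. *Electronic Journal of Statistics 2*, 494–515.

van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics 42*(3), 1166–1202.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yin, J. and H. Li (2013). Adjusting for high-dimensional covariates in sparse precision matrix estimation by $\ell_1$-penalization. *Journal of Multivariate Analysis 116*, 365–381.

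Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B 76*(1), 217–242.
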